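# Rounding and Pooling: Optimal Proxy Features for Robustness to Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causes and effects of a label are hidden, a prediction model must rely on their proxies, and its label function changes with the environment. Mazaheri et al. measured this change by the context sensitivity and recommended keeping every "good" proxy. We ask how small the sensitivity can be made by any function of the proxies. For finite hidden variables and sufficiently varied environments, the minimum is the square of a Bayes error, up to constants that do not depend on the proxies. These may be good, bad or ambiguous. For $n$ repeated good proxies and any number of environments, we find the exact exponent for almost every model. Keeping all the proxies gives the Chernoff exponent $C$, which is never optimal. The optimum has exponent $2C$, has twice a Stein exponent, or is exactly zero from some $n$ on. A convex hull criterion decides which case holds.

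## 1 Introduction

A risk score built for several hospitals should mean the same thing in each of them. Conditioning on the patient's underlying condition would achieve this, but usually only noisy tests are available. A borderline test result leaves the condition in doubt. Its prevalence then matters, and prevalence differs between hospitals.

**Invariance from Proxies.** Mazaheri et al. (2023) formalize this as Proxy-based Environmental Robustness (PER). The task is to choose features $X$ of the proxies $V$ with small **context sensitivity** $\mathcal I(Y:M\mid X)$, where $Y$ is the label and $M$ is the environment. They sort proxies into good, bad and ambiguous ones. Their procedure keeps the good, discards the bad, and filters the ambiguous under a separability assumption.

This leaves the value of the optimization problem undetermined. In particular, it is natural to think that good proxies need no processing. We ask: *how much can be gained by discarding good information, and which information should go?*

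**Contributions.** We study two operations. **Rounding** replaces the proxies by a best guess of the stable hidden state. If the guess errs with probability $\epsilon$, its sensitivity is $O(\epsilon^2)$. Theorem 1 shows that no feature does better, up to a constant, when the environments are varied enough.

With fewer environments, **pooling** can do much better. It merges doubtful cases with selected clear ones, so that label and environment are independent within the merged group. Our main result, Theorem 2, shows that these two operations attain the optimal exponent for $n$ repeated good proxies in almost every model. Up to factors $e^{o(n)}$, the sensitivities are as follows.

| Input | Context sensitivity |
|---|---|
| All $n$ proxies | $e^{-nC}$ |
| Best feature, when no pool exists | $e^{-2nC}$ |
| Best feature, when pools exist but cannot cover the population | $e^{-2nD^*}$, with $D^*>C$ |
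| Best feature, when pools cover the population | $0$ for large $n$ |

Here $C$ is a Chernoff information and $D^*$ is an explicit Kullback–Leibler divergence. Each of the three cases occurs on an open set of models. Theorem 3 gives the optimum when the features must also retain asymptotically all predictive power.

## 2 Related Work

The PER optimum over randomized features is the *intrinsic information* of Maurer and Wolf (1999), with the proxies in the role of an eavesdropper. The idea that degrading a conditioning variable can reduce dependence, even to zero, is theirs. Gohari et al. (2020) characterize when this quantity vanishes for erasure sources, and Khesin et al. (2023) study its relation to bound secrecy. Good proxies correspond to the satellite model of Maurer (1993), whose binary symmetric key rate is analyzed by Jost et al. (2018). Theorem 2 gives the decay rate of intrinsic information in that model, on general alphabets, as the eavesdropper accumulates observations. We know of no earlier determination of this rate.

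Invariant learning often uses general position conditions on the environments (Arjovsky et al., 2019; Rosenfeld et al., 2021; Wald et al., 2021). Our richness condition is of this kind. Work on latent shift uses proxies to identify a predictor for a target domain (Tsai et al., 2024; Rahiminasab et al., 2026), whereas we seek one label function for all environments. Epidemiologists ask when adjusting for a mismeasured confounder reduces bias (Ogburn and VanderWeele, 2013; Peña, 2021). There the proxy is fixed rather than optimized.

We borrow two further ideas. Describing a feature by a splitting of the prior into posteriors is standard in information design (Kamenica and Gentzkow, 2011). That an option to abstain improves error exponents goes back to Forney (1968).

## 3 Background

**General Notation.** We write $\mathcal H$ for entropy, $\mathcal I$ for mutual information and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, all in nats. The norm $\|\cdot\|$ is the sum of absolute entries. The number of values of a variable $M$ is $|M|$, and $e_g$ is the point mass at $g$.

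**Hypothesis Testing.** The Chernoff information of two densities is
$$C(W,W')=-\log\min_{0\le s\le1}\int W^sW'^{\,1-s}.$$
We use the converse part of Stein's lemma (Polyanskiy and Wu, 2025). Let $D(W\|W')<\infty$ and fix $p>0$. A randomized test on $n$ samples that accepts with probability at least $p$ under $W$ accepts with probability at least $e^{-nD(W\|W')-o(n)}$ under $W'$. The $o(n)$ term does not depend on the test.

## 4 Setting

Let $G$ collect the good hidden variables of a PER diagram, let $B$ collect the bad ones, and put $U=(G,B)$. A hidden variable is bad when it is a collider between its shifting mechanism and $Y$. The tuple of all mechanisms is $M$. Apart from Lemma 2, we use the diagram only through
$$Y\perp M\mid G,\qquad V\perp(M,Y)\mid U.$$

The variables $M,Y,G,B$ are finite, with $|M|,|Y|\ge2$, and we call their joint law the **hidden layer**. The proxies $V$ may take values in any measurable space. The **states** are the $k\ge2$ values of $G$. Write
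$$\pi_g=\Pr(g),\qquad \mu_g=\Pr(M=\cdot\mid g),\qquad \nu_g=\Pr(Y=\cdot\mid g).$$
Throughout, we assume that the $\nu_g$ are distinct and that **overlap** holds:
$$\gamma:=\min_{m,y,g}\Pr(m,y,g)>0.$$

A **feature** is a finite-valued function of $V$ and independent noise.

**Definition 1 (Optimal sensitivity).** Let $\sigma(V)=\inf_X\mathcal I(Y:M\mid X)$, taken over all features. Let $\epsilon(V)$ be the least error probability in guessing $G$ from $V$.

Allowing infinitely many values would not change $\sigma$. The sensitivity is the mean of a continuous function of the posterior of $U$, and that posterior can be quantized. If the laws of $V$ given $U$ are atomless, the noise is also unnecessary: every feature has a deterministic counterpart with the same law given $U$ (Dvoretzky et al., 1951).

## 5 Rounding

### 5.1 The Cost of Small Errors

Our upper bounds compare a feature with an ideal one that is exactly invariant. Proofs are in Appendix A.

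**Lemma 1 (Small errors cost their square).** *Suppose $Y\perp M\mid X^*$ and $\Pr(m,y,X^*=x)\ge\gamma^*>0$ for all $m,y,x$. If $X$ has the same alphabet, and the laws of $(M,Y,X)$ and $(M,Y,X^*)$ are within total variation $\delta$, then*
$$\mathcal I(Y:M\mid X)\le2\delta^2/\gamma^*.$$

Taking $X^*=G$ shows that the Bayes guess $\hat G$ has sensitivity at most $2\epsilon(V)^2/\gamma$.

### 5.2 Rich Environments

For each label $y$, let $R_y$ be the matrix with rows $m$, columns $u=(g,b)$ and entries
$$R_y(m,u)=\Pr(m,g)\Pr(b\mid m,y,g).$$

**Definition 2 (Richness).** The hidden layer is **rich** if $R_y$ and $R_{y'}$ have a common left inverse whenever $y\ne y'$. Fix such inverses, and let $\Lambda$ be their largest $\ell_1\to\ell_1$ operator norm.

Without bad variables, richness says that the $\mu_g$ are linearly independent.

**Lemma 2 (Enough environments give richness).** *Consider a PER diagram with no edges among the hidden variables and a separate mechanism $M_i$ for each $U_i$. Suppose $|M_i|\ge|U_i|$ for good $U_i$ and $|M_i|\ge2|U_i|-1$ for bad $U_i$. Then almost every choice of its conditional probabilities is rich.*

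**Theorem 1 (Square law).** *Let the hidden layer be rich, and put $\Delta=\min_{g\ne h}\|\nu_g-\nu_h\|$. For any proxies $V$,*
$$\frac{\Delta^2}{32\Lambda^2}\,\epsilon(V)^2\ \le\ \sigma(V)\ \le\ \mathcal I(Y:M\mid\hat G)\ \le\ \frac2\gamma\,\epsilon(V)^2 .$$

### 5.3 Feature Selection Implications

The constants in Theorem 1 depend only on the hidden layer. Up to these constants, proxies matter only through how well they jointly locate $G$, and separability plays no role.

Bad proxies can therefore be indispensable. Let $G$ and $B$ be bits with full joint support in a rich layer. The ambiguous proxy $G\oplus B$ and the bad proxy $B$ together give $\sigma=0$. If the bad proxy is discarded, then $\sigma>0$, even with finitely many copies of $G$ corrupted by independent bit flips.

## 6 Pooling

We now drop richness and consider good proxies $V^n=(V_1,\dots,V_n)$. Given $G=g$, they are independent of $(M,Y,B)$ and i.i.d. with density $W_g$. Each $V_i$ may be a whole panel of measurements. The hidden layer is now described by $(\pi,\mu,\nu)$.

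Assume $0<D(W_g\|W_h)<\infty$ for $g\ne h$, and put
$$C=\min_{g\ne h}C(W_g,W_h),\qquad D_g=\min_{h\ne g}D(W_g\|W_h).$$

### 6.1 Pools and Rigid States

For a distribution $q$ on the states, let $\mu_q=\sum q_g\mu_g$ and $\nu_q=\sum q_g\nu_g$. The dependence between $M$ and $Y$ in a population with composition $q$ is
$$\Gamma(q)=\sum_gq_g\mu_g\nu_g^\top-\mu_q\nu_q^\top=\sum_{g<h}q_gq_h\Gamma_{gh},\qquad \Gamma_{gh}=(\mu_g-\mu_h)(\nu_g-\nu_h)^\top. \tag{1}$$
Let $q_X$ be the posterior of $G$ given $X$, so that $\mathbb E\,q_X=\pi$. The inequalities of Pinsker and Jensen give
$$\mathcal I(Y:M\mid X)\ge\tfrac12\mathbb E\|\Gamma(q_X)\|^2\ge\tfrac12\big(\mathbb E\|\Gamma(q_X)\|\big)^2. \tag{2}$$

**Definition 3 (Pools).** A distribution $q$ is **balanced** if $\Gamma(q)=0$. A **pool** is a balanced distribution with full support, and $\mathcal P$ is the set of pools. A state $g$ is **rigid** if $0\notin\operatorname{conv}\{\Gamma_{gh}:h\ne g\}$. For a set $S$ of states, put
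$$\operatorname{Hull}(S)=\operatorname{conv}\big(\mathcal P\cup\{e_g:g\in S\}\big).$$

Every point mass is balanced, but noisy proxies never yield a point mass as a posterior. A pool has room for every kind of mistake. A state is rigid when small contaminations of it by other states cannot cancel.

**Definition 4 (Nondegeneracy).** The hidden layer is **nondegenerate** if the $\mu_g$ are distinct and:

- **(N1)** every balanced distribution is a limit of pools or a point mass at a rigid state;
- **(N2)** for every $S$, if $\pi$ lies in the closure of $\operatorname{Hull}(S)$, then it lies in $\operatorname{Hull}(S)$.

**Lemma 3 (Nondegeneracy is generic).** *Suppose any $|M|$ or fewer of the $\mu_g$ are linearly independent.*

1. *(N1) holds for almost every $\nu$. For any $\mu,\nu$, (N2) holds for almost every $\pi$.*
2. *Suppose $Y$ is binary, and identify $\nu_g$ with $\Pr(Y=1\mid g)$. Then (N1) holds for all distinct $\nu_g$. A pool exists if and only if, for some $\theta$, the convex hulls of $\{\mu_g:\nu_g<\theta\}$ and $\{\mu_g:\nu_g>\theta\}$ intersect.*

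### 6.2 The Optimal Exponent

We first measure the effect of leaving the proxies unprocessed.

**Lemma 4 (Keeping every proxy).** *If the $\mu_g$ are distinct, then $\mathcal I(Y:M\mid V^n)$ and $\epsilon(V^n)$ are both $e^{-nC+o(n)}$. Moreover, $D_g>C$ for every $g$.*

The rate for $\epsilon$ is classical (Leang and Johnson, 1997). Lemmas 1 and 4 already show that rounding at least doubles the exponent.

To go further, define a **plan** to be a decomposition with positive weights and at least one pool:
$$\pi=\sum_{j=0}^Jw_jz_j+\sum_{h\in S}\lambda_he_h,\qquad z_j\in\mathcal P. \tag{3}$$
Its ideal feature $X^*$ has a value $j$ for each pool and a value $h^*$ for each $h\in S$. It is drawn from $G$ with probabilities
$$K(j\mid g)=w_jz_j(g)/\pi_g,\qquad K(h^*\mid g)=\mathbb 1\{g=h\}\,\lambda_h/\pi_h.$$
The posteriors of $X^*$ are the $z_j$ and the $e_h$, so $Y\perp M\mid X^*$.

**Lemma 5 (Pools absorb doubt).** *For every plan there are features $X_n$ of $V^n$ whose laws given $G$ converge to $K$ and which satisfy*
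$$\mathcal I(Y:M\mid X_n)\le\exp\Big(-2n\min_{h\in S}D_h+o(n)\Big).$$
*If $S$ is empty, the sensitivity is zero for all large $n$.*

The matching obstruction is that a feature which singles out a rigid state must be a good hypothesis test.

**Lemma 6 (Rigid states force a test).** *Let $g$ be rigid. There are $c>0$ and $0<\rho\le\frac12$ such that*
$$\|\Gamma(q)\|\ge c(1-q_g)\quad\text{on}\quad O_g:=\{q:q_g>1-\rho\}.$$
*For fixed $p>0$, all features $X$ of $V^n$ with $\Pr(q_X\in O_g)\ge p$ satisfy, uniformly,*
$$\mathcal I(Y:M\mid X)\ge e^{-2nD_g-o(n)}.$$

The best plan isolates only states that are easy to certify. Define
$$D^*=\max\big\{D_g:\ \pi\in\operatorname{Hull}(\{h:D_h\ge D_g\})\big\}.$$
The smallest $D_g$ always qualifies, so $C<D^*<\infty$.

**Theorem 2 (Chernoff, Stein or zero).** *Let the hidden layer be nondegenerate.*

1. *If $\mathcal P=\emptyset$, then $\sigma(V^n)=e^{-2nC+o(n)}$, and rounding attains this rate.*
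2. *If $\mathcal P\ne\emptyset$ and $\pi\notin\operatorname{conv}\mathcal P$, then $\sigma(V^n)=e^{-2nD^*+o(n)}$.*
3. *If $\pi\in\operatorname{conv}\mathcal P$, then for all large $n$ some feature of $V^n$ satisfies $Y\perp M\mid X$ exactly.*

The case depends only on the hidden layer, and the proxies determine the rate within it. In case 3, invariance comes from cancellation, so it needs no $d$-separating set of proxies.

A large pool can sacrifice relevance. To prevent this, call a sequence of features **consistent** if $\epsilon(X_n)\to0$. By Fano's inequality, $\mathcal I(Y:X_n)$ then tends to $\mathcal I(Y:G)$, the most that good proxies can provide. Rounding is consistent, so only the case with pools remains.

**Theorem 3 (Keeping the relevance).** *Suppose (N1) holds and $\mathcal P\ne\emptyset$. If some state is rigid, the best exponent of $\mathcal I(Y:M\mid X_n)$ among consistent features is*
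$$2\min_{g\text{ rigid}}D_g.$$
*If no state is rigid, there are consistent features with zero sensitivity for all large $n$.*

### 6.3 Suggested Overall Procedure

1. Determine from the hidden layer whether pools exist.
2. If none exists, round the proxies to $\hat G$.
3. Otherwise choose a plan, send doubtful cases to a pool, and assign clear cases as in the proof of Lemma 5.
4. Fit the prediction model on the resulting feature alone.

## 7 Examples

Let $M$ and $Y$ be binary, and identify $\mu_g,\nu_g$ with the probabilities of the value 1. Take $G$ uniform on $\{1,\dots,k\}$, and let $V_i$ be $G$ plus standard Gaussian noise. Then $C=1/8$ and every $D_g=1/2$. Keeping all proxies gives sensitivity $e^{-n/8+o(n)}$ in each example.

**Monotone Risk.** Let $\mu=\nu=(1,2,3)/4$. Every $\Gamma_{gh}$ is positive, so there is no pool. The optimum is $e^{-n/4+o(n)}$.

**One Reversal.** Let $\mu=(1,2,3)/4$ and $\nu=(1,3,2)/4$. By (1), $q$ is balanced exactly when
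$$2q_1(1-q_1)=q_2q_3.$$
Since $q_2q_3\le(1-q_1)^2/4$, every pool has $q_1\le1/9$. Hence $\pi$ is outside the closure of $\operatorname{conv}\mathcal P$. The pool $z=(1,4,4)/9$ gives the plan $\pi=\frac34z+\frac14e_1$, and the optimum is $e^{-n+o(n)}$.

A single threshold on the sample mean attains this rate:
$$X=\mathbb 1\{\bar V\le1+\tau/\sqrt n\},$$
where $\tau$ is the $3/4$ quantile of the standard Gaussian. Asymptotically, this bit needs eight times fewer proxies than the unprocessed input to reach a given sensitivity. State 1 is the only rigid state, so consistent features attain the same exponent.

**Two Reversals.** Let $\mu=(1,2,3,4)/5$ and $\nu=(2,1,4,3)/5$. For each $g$, the numbers $\Gamma_{gh}$ take both signs, so no state is rigid. Finitely many proxies give exact invariance, with relevance arbitrarily close to $\mathcal I(Y:G)$.

The signs and strict inequalities used here survive small changes of $(\pi,\mu,\nu)$. Each case of Theorem 2 therefore occurs on an open set.

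## 8 Discussion

The sensitivity of unprocessed good proxies comes from rare borderline observations. Rounding dilutes these among clear observations, and pooling also cancels their effect. The gain is in invariance: processing cannot lower the log loss $\mathcal H(Y\mid X)$.

The dropout functions of Mazaheri et al. can hide this gain, because they violate overlap. If $M$ reveals $G$ with probability $\alpha$ and is null otherwise, every feature of good proxies has sensitivity $\alpha\,\mathcal I(Y:G\mid X)$. Keeping everything is then optimal.

**Relaxation of Assumptions.** Our results concern a known model with finite hidden variables, and we do not treat estimation. Pooling is tuned to the modeled environments. Rounding needs no knowledge of $\mu$.

Theorem 1 covers all proxies but requires richness. Theorem 2 covers any number of environments but requires good proxies and nondegeneracy. Between them lie layers that are not rich and either have bad proxies or fail Definition 4. The latter can happen when separate mechanisms force the $\mu_g$ to be product distributions. For these layers the rounding bound still holds, but we have not determined the optimum.

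## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Let $P$ and $P^*$ be the two joint laws. Since $P^*(m,y,x)=P^*(x)P^*(m\mid x)P^*(y\mid x)$, the chain rule writes $D(P\|P^*)$ as $\mathcal I(Y:M\mid X)$ plus three nonnegative divergences. Therefore
$$\mathcal I(Y:M\mid X)\le D(P\|P^*)\le\sum\frac{(P-P^*)^2}{P^*}\le\frac{2\delta^2}{\gamma^*}.$$
The last step holds because the positive and negative parts of $P-P^*$ each have mass at most $\delta$. ∎

### A.2 Proof of Lemma 2

The diagram gives
$$R_y(m,u)=\pi_g\prod_{i\text{ good}}\Pr(m_i\mid u_i)\prod_{i\text{ bad}}\Pr(m_i)\Pr(u_i\mid y,m_i).$$
Up to invertible diagonal scalings independent of $y$, this is a tensor product. It suffices to find a common left inverse for each factor.

A good factor does not depend on $y$ and generically has full column rank.

For a bad factor with $r$ values, consider the vectors $\Pr(u\mid y,\cdot)$ and $\Pr(u\mid y',\cdot)$ for $u<r$, together with the all-ones vector. These $2r-1$ vectors are generically independent. Choose a linear map sending both vectors indexed by $u$ to $e_u$, and the all-ones vector to $e_1+\dots+e_r$. Since probabilities sum to one, it sends both remaining columns to $e_r$. ∎

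### A.3 Proof of Theorem 1

The upper bound is Lemma 1. For the lower bound, fix a feature $X$ with sensitivity $I$, and put
$$\varphi_x(u)=\Pr(x\mid u),\qquad r_{x,y}(m)=\Pr(x,m,y)-\Pr(x,m)\Pr(y\mid x).$$
Pinsker's inequality gives $\sum_{x,y}\|r_{x,y}\|\le\sqrt{2I}$.

We have $\Pr(x,\cdot,y)=R_yf_{x,y}$, where $f_{x,y}(u)=\nu_g(y)\varphi_x(u)$. Hence, for $y\ne y'$,
$$\Pr(y'\mid x)\,r_{x,y}-\Pr(y\mid x)\,r_{x,y'}=\Pr(y'\mid x)R_yf_{x,y}-\Pr(y\mid x)R_{y'}f_{x,y'}.$$
Applying the common left inverse yields
$$\sum_u\varphi_x(u)\big|\Pr(y'\mid x)\nu_g(y)-\Pr(y\mid x)\nu_g(y')\big|\le\Lambda\big(\Pr(y'\mid x)\|r_{x,y}\|+\Pr(y\mid x)\|r_{x,y'}\|\big).$$
This also holds trivially for $y=y'$. The expression inside the absolute value sums over $y'$ to $\nu_g(y)-\Pr(y\mid x)$. Summing over $y',y,x$ and using $\Pr(u,x)\le\varphi_x(u)$ gives
$$\mathbb E\,\|\nu_G-\Pr(Y=\cdot\mid X)\|\le2\Lambda\sqrt{2I}.$$

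Guess the state whose $\nu_g$ is nearest to $\Pr(Y=\cdot\mid X)$. An error forces the norm above to be at least $\Delta/2$. Markov's inequality now gives $\epsilon(V)\le4\Lambda\sqrt{2I}/\Delta$. ∎

### A.4 Proof of Lemma 3

**Part 1.** The boundary of a convex set has measure zero, which proves the claim about (N2).

For (N1) we use parametric transversality (Guillemin and Pollack, 1974). If a smooth map $F(x,\nu)$ has surjective derivative at all its zeros, then for almost every $\nu$ so does $F(\cdot,\nu)$. Our maps take values in the space $\mathcal E$ of matrices with zero row and column sums. The parameter ranges over tuples of distinct positive distributions $\nu_g$. By hypothesis, any linearly dependent subfamily of the $\mu_g$ spans $\mathbb R^{|M|}$.

*Distributions other than point masses.* Fix $S$ with $|S|\ge2$, and restrict $\Gamma$ to distributions with support exactly $S$. At a zero,
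$$\sum_{g\in S}q_g\mu_g(\nu_g-\nu_q)^\top=0.$$
The $\nu_g$ are distinct, so the $\mu_g$ with $g\in S$ are dependent. Thus the vectors $\mu_g-\mu_q$ span the sum-zero subspace. Since $\Gamma(q)=\sum q_g(\mu_g-\mu_q)\nu_g^\top$, its derivative in $\nu$ maps onto $\mathcal E$.

For almost every $\nu$, therefore, the derivative in $q$ along this face is onto at every zero. Apply the implicit function theorem to
$$(q',\eta)\mapsto\Gamma\big((1-\eta)q'+\eta\bar q\big),$$
where $q'$ lies in the face and $\bar q$ is uniform. For small $\eta>0$ it gives pools converging to the given zero.

*Point masses.* Fix $g$ and a nonempty $S$ not containing $g$. On distributions $w$ with support exactly $S$, consider $\Psi(w)=\sum_hw_h\Gamma_{gh}$. At a zero, the vectors $\mu_h-\mu_g$ for $h\in S$ are dependent, so they span the sum-zero subspace. The derivative in $(\nu_h)_{h\in S}$ is again onto. For almost every $\nu$, so is the derivative in $w$ at every zero.

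If $g$ is not rigid, such a zero exists for some $S$. By (1), every distribution $w$ on the states other than $g$ satisfies
$$\Gamma\big((1-\eta)e_g+\eta w\big)=\eta\big[(1-\eta)\Psi(w)+\eta\Gamma(w)\big]. \tag{4}$$
Substitute $w=(1-\eta)w'+\eta\bar w$, with $w'$ supported on $S$ and $\bar w$ uniform on the states other than $g$. The bracket is smooth in $(w',\eta)$ and equals $\Psi(w')$ at $\eta=0$. The implicit function theorem gives pools converging to $e_g$.

There are finitely many choices of $g$ and $S$, so (N1) follows.

**Part 2.** For binary $Y$, a distribution $q$ is balanced exactly when, for some $\theta$,
$$\sum_gq_g(\nu_g-\theta)\mu_g=0. \tag{5}$$
If $q$ is not a point mass, some coefficients in (5) are nonzero, and the corresponding $\mu_g$ span $\mathbb R^{|M|}$. Give weight $\eta$ to every state of weight zero. Restore (5) by changing the weights of those spanning states by $O(\eta)$. After normalization, this gives pools converging to $q$.

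If $g$ is not rigid, choose a distribution $w$ with $\sum_{h\ne g}w_h\Gamma_{gh}=0$. Put $x_h=w_h(\nu_h-\nu_g)$ for $h\ne g$ and $x_g=-\sum_{h\ne g}x_h$, so that $\sum_hx_h\mu_h=0$. For small $\eta>0$, the choices
$$\theta=\nu_g-\eta x_g,\qquad q_g=1,\qquad q_h=\frac{\eta x_h}{\nu_h-\theta}\ge0$$
solve (5). After normalization they converge to $e_g$ and are not point masses. Hence $e_g$ is a limit of pools.

Finally, the coefficients in (5) sum to zero. Separating positive from negative coefficients shows that a solution other than a point mass exists exactly when the two stated hulls intersect. By the above, this is equivalent to the existence of a pool. ∎

### A.5 Proof of Lemma 4

**Upper bounds.** A union bound gives
$$\epsilon(V^n)\le\sum_{g<h}\int\min(W_g^{\otimes n},W_h^{\otimes n})\le k^2e^{-nC}.$$
Also $\mathcal I(Y:M\mid V^n)\le\mathcal H(G\mid V^n)$, which is at most $e^{-nC+o(n)}$ by Fano's inequality.

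**Lower bounds.** For each pair $g\ne h$, the minimum defining $C(W_g,W_h)$ occurs at some $s\in(0,1)$. Let $Q_{gh}\propto W_g^sW_h^{1-s}$. Stationarity gives $\mathbb E_{Q_{gh}}\log(W_g/W_h)=0$. Consequently $D(Q_{gh}\|W_g)=D(Q_{gh}\|W_h)=C(W_g,W_h)$. For every density $Q$,
$$sD(Q\|W_g)+(1-s)D(Q\|W_h)=D(Q\|Q_{gh})+C(W_g,W_h). \tag{6}$$
Taking $Q=W_g$ shows that $D(W_g\|W_h)>C(W_g,W_h)$, so $D_g>C$.

Now let $g,h$ attain $C$, and put $Q=Q_{gh}$. We claim that $D(Q\|W_f)>C$ for every other state $f$. Otherwise (6), applied to the pairs $(g,f)$ and $(h,f)$, forces $Q=Q_{gf}=Q_{hf}$. Modulo constant functions, $\log Q$ would then lie strictly between each two of the three distinct points $\log W_g,\log W_h,\log W_f$. This is impossible.

Write $Z_{gf}=\sum_i\log(W_g/W_f)(V_i)$. The summands are integrable under $Q$, because all divergences are finite and $Q\le e^C(W_g+W_h)$. Their mean is zero for $f=h$ and positive for $f\ne g,h$. By the law of large numbers, there are $\delta_n\to0$ and $a>0$ such that
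$$A_n=\{|Z_{gh}|\le n\delta_n,\ \ Z_{gf}\ge an\text{ for all }f\ne g,h\}$$
has $Q^{\otimes n}$-probability tending to one.

On $A_n$ we have $W_g^{\otimes n}/Q^{\otimes n}\ge e^{-nC-n\delta_n}$, so $\Pr(A_n)\ge e^{-nC-o(n)}$. There the posterior satisfies $q_g,q_h\ge e^{-o(n)}$, while every other $q_f$ is $O(e^{-an})$. Since $\Gamma_{gh}\ne0$, both $\|\Gamma(q)\|$ and $1-\max_fq_f$ are at least $e^{-o(n)}$ on $A_n$. The first inequality in (2) and the identity $\epsilon(V^n)=\mathbb E[1-\max_fq_f]$ finish the proof. ∎

### A.6 Proof of Lemma 5

With $Z_{hg}$ as above, define
$$T_h=\{Z_{hg}\ge n(D(W_h\|W_g)-\delta_n)\text{ for all }g\ne h\}.$$
Let $\delta_n\to0$ slowly enough that $\Pr(T_h\mid G=h)\to1$ for every $h$. For large $n$ these events are disjoint, since $Z_{hg}=-Z_{gh}$.

Put $N_{gh}=\Pr(T_h\mid G=g)$. A change of measure gives
$$N_{gh}\le e^{-n(D_h-\delta_n)}\qquad(g\ne h).$$
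Thus the matrix $N$ tends to the identity and is eventually invertible.

On $T_h$, let $X_n$ take

- each value $j\in\{1,\dots,J\}$ with probability $\big(N^{-1}K(j\mid\cdot)\big)_h$;
- the value $h^*$ with probability $K(h^*\mid h)/N_{hh}$, if $h\in S$;
- the value $0$ otherwise.

Outside all the $T_h$, set $X_n=0$. The three kinds of probabilities converge to $K(j\mid h)$, $K(h^*\mid h)$ and $K(0\mid h)$, which are positive. The rule is therefore valid for large $n$.

By construction, $\Pr(X_n=j\mid g)=K(j\mid g)$ for all $j\ge1$ and all $g$, and $\Pr(X_n=h^*\mid h)=K(h^*\mid h)$. The only discrepancies are
$$\Pr(X_n=h^*\mid g)\le N_{gh}/N_{hh}\qquad(h\in S,\ g\ne h)$$
and the compensating changes at the value $0$.

The laws of $(M,Y,X_n)$ and $(M,Y,X^*)$ thus agree if $S$ is empty. Otherwise they are within total variation $\exp(-n\min_{h\in S}D_h+o(n))$. Overlap makes every $\Pr(m,y,X^*=x)$ positive, so Lemma 1 applies. ∎

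### A.7 Proof of Lemma 6

Rigidity gives $\kappa>0$ with $\|\Psi(w)\|\ge\kappa$ for all distributions $w$ on the other states. By (4), with $\eta=1-q_g$,
$$\|\Gamma(q)\|\ge\kappa\eta(1-\eta)-2\eta^2.$$
This proves the first claim.

Let $A=\{q_X\in O_g\}$. Then $\Pr(A\mid G=g)\ge\Pr(A,G=g)\ge p/2$. For $h$ attaining $D_g$, inequality (2) gives
$$\pi_h\Pr(A\mid G=h)\le\mathbb E\big[\mathbb 1_A(1-q_X(g))\big]\le c^{-1}\sqrt{2\,\mathcal I(Y:M\mid X)}.$$
The event $A$ is a randomized test on $V^n$. By Stein's lemma, the left side is at least $e^{-nD_g-o(n)}$. ∎

### A.8 Proof of Theorem 2

**Case 1.** By (N1), the balanced distributions are exactly the point masses, and every state is rigid. Lemma 6 and compactness give $c'>0$ with
$$\|\Gamma(q)\|\ge c'\big(1-\max_gq_g\big)$$
on the whole simplex. By (2), $\sigma(V^n)\ge\frac12c'^2\epsilon(V^n)^2$. Lemmas 1 and 4 complete this case.

**Case 3.** There is a plan with $S=\emptyset$, so Lemma 5 applies.

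**Case 2, upper bound.** Write $\pi$ as a convex combination of pools and point masses $e_h$ with $D_h\ge D^*$. If no pool has positive weight, then all states satisfy $D_h\ge D^*$, because $\pi$ has full support. In that event, subtract a small multiple of any pool from $\pi$ and express the remainder by point masses. Either way we obtain a plan, and Lemma 5 gives $\sigma(V^n)\le e^{-2nD^*+o(n)}$.

**Case 2, lower bound.** Let $S=\{h:D_h>D^*\}$. Then $\pi\notin\operatorname{Hull}(S)$. This follows from the maximality of $D^*$ if $S$ is nonempty, and from the case hypothesis otherwise.

By (N2), $\pi$ is also outside the closure of $\operatorname{Hull}(S)$. Choose an affine function $\ell$ that is negative on this closure, with $\ell(\pi)>0$ and $\ell\le1$ on the simplex. Every feature satisfies
$$\Pr\big(\ell(q_X)\ge0\big)\ge\mathbb E\,\ell(q_X)=\ell(\pi).$$

Let $S'$ be the set of rigid states outside $S$. By (N1), every balanced distribution in $\{\ell\ge0\}$ is $e_g$ for some $g\in S'$. Hence $\|\Gamma\|$ is bounded away from zero on the compact set
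$$F=\{\ell\ge0\}\setminus\bigcup_{g\in S'}O_g.$$
By (2), there is $I_0>0$, independent of $n$, such that sensitivity below $I_0$ implies $\Pr(q_X\in F)\le\ell(\pi)/2$.

For any feature with sensitivity below $I_0$, some $g\in S'$ therefore has $\Pr(q_X\in O_g)\ge\ell(\pi)/(2k)$. Since $D_g\le D^*$, Lemma 6 bounds its sensitivity below by $e^{-2nD^*-o(n)}$, uniformly. Features with sensitivity at least $I_0$ satisfy this bound trivially. ∎

### A.9 Proof of Theorem 3

For consistent features, $\mathbb E[1-\max_gq_{X_n}(g)]\to0$ and $\mathbb E\,q_{X_n}=\pi$. Thus $\Pr(q_{X_n}\in O_g)\to\pi_g$ for every rigid $g$. Lemma 6 shows that the exponent is at most $2D_g$ for each of them.

For the construction, fix a pool $z_0$ and a small $\delta>0$. Put $z_g=e_g$ if $g$ is rigid. Otherwise use (N1) to choose a pool $z_g$ within $\delta$ of $e_g$. The matrix with columns $z_g$ tends to the identity as $\delta\to0$. For small $\delta$ we can therefore write
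$$\pi=\delta z_0+\sum_gw_gz_g$$
with all $w_g>0$. This is a plan whose set $S$ consists of the rigid states, and its ideal feature has $\epsilon(X^*)\le2\delta$.

For each fixed $\delta$, Lemma 5 gives features with $\epsilon(X_n)\le3\delta$ for large $n$. Their sensitivity has at least the claimed exponent, and is eventually zero if no state is rigid. Letting $\delta$ decrease to zero sufficiently slowly with $n$ gives consistent features with the same property. ∎
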